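\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\GF}{\mathsf{GF}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\ZC}{\mathsf{Z}}
\newcommand{\BEC}{\mathsf{BEC}}
\newcommand{\BSC}{\mathsf{BSC}}
\newcommand{\BASC}{\mathsf{BASC}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}

\title{On How Atypical a Linear Code Can Be\\ Among Its Cosets on the Z-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a non-symmetric channel, a linear code is usually analyzed through a random
coset. For LDPC ensembles with large check degrees, the two are known to behave
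almost identically. This paper asks how far apart they can be for an arbitrary
binary linear code under optimal decoding. Let $p$ be the threshold of the
random coset on the z-channel, and let $1-g(p)$ be the symmetric capacity at
crossover probability $p$. We prove that the threshold of the linear code, and
of every other coset, lies between $\max\{p/4,g(p)^2\}$ and $\sqrt p$. The
upper bound is the best possible for every $p$. The lower bound is tight within
a factor $2+o(1)$ as $p\to0$ and within $O((1-p)^3)$ as $p\to1$. A linear code
can therefore beat its random coset by an unbounded factor, but it never loses
by more than a factor of four. The bounds follow from entropy inequalities that
hold at every block length with no error term.
\end{abstract}

\section{Introduction}

Let $C$ be a binary linear code of length $n$ with parity-check matrix
$\mathbf H$. Its cosets are the nonempty sets
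\[
A=\{\bx\in\GF(2)^n:\mathbf H\bx=\mathbf s\},
\]
and $\mathbf s=\mathbf 0$ gives $C$ itself. On a symmetric channel all cosets
perform equally well. On a non-symmetric channel they need not, and the usual
remedy is to draw the coset at random, which symmetrizes the channel
\cite{KMM03,HSMP03,PKCR26}. A theorem proved in this way describes most cosets.
It does not describe a prescribed one, such as the linear code.

Wang, Kulkarni, and Poor \cite{WKP05a,WKP05b} studied this gap for low-density
parity-check (LDPC) ensembles under belief propagation. They showed that, for a
fixed number of iterations, the evolved densities of the linear and coset
ensembles merge as the check degree grows. Their z-channel thresholds are close
even for small degrees, and the difference takes both signs. Linear versus
coset, they obtain $0.4540$ versus $0.4527$ for one ensemble and $0.5888$
versus $0.5908$ for another.

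This paper asks what remains of this typicality when nothing is assumed about
the code. For optimal decoding on z-channels, we show that every sequence of
binary linear codes satisfies
\begin{equation}\label{eq:intro}
\tfrac14\,p^*_{coset}\;\le\;p^*_{linear}\;\le\;\sqrt{p^*_{coset}}.
\end{equation}
The right side cannot be lowered at any value of $p^*_{coset}$, and the constant
on the left cannot be raised above $1/2$. For moderate noise we obtain a much
tighter lower bound. If $p^*_{coset}=0.5$, for example, the least possible
$p^*_{linear}$ is between $0.474$ and $0.476$.

The closest earlier results for arbitrary linear codes use the binary erasure
channel (BEC) as a reference. Samorodnitsky \cite{Sam20} and H\k{a}z{\l}a,
Samorodnitsky, and Sberlo \cite{HSS21} bound the weight enumerator by the
conditional entropy on the BEC. The recent preprint \cite{Bha26} gives a sharp
entropy inequality in terms of the Bhattacharyya parameter. In view of it, we
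claim no priority for the comparison (\ref{eq:bhat}) below, from which the right
side of (\ref{eq:intro}) follows quickly, or for the repetition argument showing
that a Bhattacharyya threshold is sharp.\footnote{Only excerpts of \cite{Bha26}
were available to us, so its method may also overlap with
Lemma~\ref{lem:odd}. No proof here depends on that preprint.}

Our contribution goes beyond the erasure channel in two ways. First, a chain of
entropy comparisons through the BEC cannot give a lower bound of larger order
than $p^2\ln^2(1/p)$, where $p=p^*_{coset}$ (Remark~1). We reach the correct
order $p$ by comparing two noisy channels directly. The same comparison gives
the factor four on all binary asymmetric channels, and a sharp relation between
the z-channel and the binary symmetric channel (BSC). Second, we bound the weight
enumerator by the conditional entropy on the z-channel itself, at the best
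possible argument. This extends the square-root law from codeword averages to
every single word of every coset.

\section{Formulation}

\subsection{Channels}

All channels are memoryless, with binary input and finite output. Entropies are
in nats unless bits are specified. The channel $\BASC(\epsilon_0,\epsilon_1)$
flips the input $x$ with probability $\epsilon_x$. The z-channel is
$\ZC_p=\BASC(0,p)$, and $\BSC_q=\BASC(q,q)$. The channel $\BEC_\epsilon$ erases
with probability $\epsilon$. The Bhattacharyya parameter of $W$ is
$B(W)=\sum_y\sqrt{W(y|0)W(y|1)}$, so that $B(\ZC_p)=\sqrt p$.

Let $e(W)$ be the conditional entropy, in bits, of one uniform bit observed
through $W$. The symmetric capacity is then $1-e(W)$. We write
\[
g(p):=e(\ZC_p)=\tfrac12\left[(1+p)\log_2(1+p)-p\log_2p\right].
\]
This function increases continuously from $g(0)=0$ to $g(1)=1$.

The symmetrized channel $\langle W\rangle$ adds a uniform bit $D$ to its input,
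sends the sum through $W$, and also gives $D$ to the receiver. It has the same
values of $B$ and $e$ as $W$. Like every symmetric channel, it is equivalent to
a BSC whose crossover probability is random and known to the receiver.

\subsection{Cosets and Their Equivocations}

Let $\bX$ be uniform on a coset $A$ of $C$, and let $\bY$ be the output of $W$.
The equivocations of $A$ and of the coset ensemble are
\[
\Eq_A(W):=H(\bX|\bY),\qquad
\Eq_{coset}(W):=2^{-n}\sum_{\bv\in\GF(2)^n}\Eq_{C+\bv}(W).
\]
Degrading the channel cannot decrease them. On a symmetric channel $\Eq_A$ is
the same for all cosets. In particular,
$\Eq_{coset}(W)=\Eq_A(\langle W\rangle)$ for every $A$.

We will vary the channel one coordinate at a time, as in the generalized area
theorem \cite{MMRU09}. Put
\[
\eta(a,b):=(a+b)\ln(a+b)-a\ln a-b\ln b .
\]
Let coordinate $i$ use the channel $W_i$, and let $\bY_{\sim i}$ collect the
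other outputs. With $\alpha_x:=\PP(X_i=x,\bY_{\sim i}=\by_{\sim i})$, the chain
rule gives
\begin{equation}\label{eq:local}
H(\bX|\bY)=H(\bX|X_i,\bY_{\sim i})+\sum_{\by_{\sim i}}\sum_y
\eta\bigl(\alpha_0W_i(y|0),\,\alpha_1W_i(y|1)\bigr).
\end{equation}
The double sum is $H(X_i|\bY)$. Neither the first term nor the $\alpha_x$ depend
on $W_i$.

One known consequence is that the BEC is the best symmetric channel of a given
capacity (see \cite{GNSW13}):
\begin{equation}\label{eq:becbest}
\Eq_C(\BEC_{e(W)})\le\Eq_{coset}(W).
\end{equation}
We recall the reason. Let $h_2$ be the binary entropy in bits. By Mrs.~Gerber's
lemma \cite{WZ73}, $h_2(\pi(1-q)+(1-\pi)q)$ is a convex function of $h_2(\pi)$,
so it lies below the chord $h_2(q)+(1-h_2(q))h_2(\pi)$. Hence a
Bernoulli$(\pi)$ bit observed through $\BSC_q$ retains at least $h_2(q)h_2(\pi)$
bits of entropy. Averaging over $q$, it retains at least $e(W)h_2(\pi)$ bits
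through $\langle W\rangle$. It retains exactly that amount through
$\BEC_{e(W)}$. Now use (\ref{eq:local}) to replace the channels one at a time.

\subsection{Thresholds}

For a sequence of codes with $n\to\infty$, and one coset $A$ of each, define
\[
p^*_A:=\sup\{p\in[0,1]:\Eq_A(\ZC_p)=o(n)\}.
\]
The choice $A=C$ gives $p^*_{linear}$. Using $\Eq_{coset}$ instead gives
$p^*_{coset}$. The threshold $q^*\in[0,1/2]$ on the BSC is defined in the same
way.

The z-channel thresholds are also those at which the optimal bit error rate
$P_b$ vanishes. In one direction, $\Eq_A\le n\,h_2(P_b)\ln2$. In the other, let
$\nu_i=\PP(X_i=1|\bY)$. Then (\ref{eq:local}) gives
\[
p\,\frac{d}{dp}\Eq_A(\ZC_p)=\sum_i\EE\left[\nu_i\ln\frac1{\nu_i}\right]
\ge\sum_i\EE[\nu_i(1-\nu_i)]\ge\frac n2P_b(p).
\]
Since $P_b$ is nondecreasing, $P_b(p')\le2\Eq_A(\ZC_p)/(n\ln(p/p'))$ for
$0<p'<p$. Both bounds can be averaged over the cosets.

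\section{Limits on the Atypicality of Linear Codes}

We wish to know which pairs $(p^*_{coset},p^*_{linear})$ can occur. A repetition
code of even length $k$ shows how the syndrome matters. On $\ZC_p$, the linear
code $\{\mathbf 0,\mathbf 1\}$ acts as one use of $\ZC_{p^k}$. A coset whose two
words have weight $k/2$ acts as one use of $\BEC_{p^{k/2}}$. For large $k$, most
cosets are nearly balanced, and the linear code is far better than the average.
For $k=2$ and small $p$, the coset $\{01,10\}$ has about twice the average
equivocation. The results below show that these two examples are extreme or
nearly so. Define
\[
\varphi(p):=\max\left\{\frac p4,\;g(p)^2\right\},\qquad
\psi(p):=\frac{p+g(p^2)}2 .
\]

\begin{theorem}\label{thm:main}
For every binary linear code, every coset $A$ of it, and every $p\in(0,1)$,
\[
\Eq_A(\ZC_{\varphi(p)})\;\le\;\Eq_{coset}(\ZC_p)\;\le\;\Eq_A(\ZC_{\sqrt p}).
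\]
\end{theorem}

Since $\varphi$ is continuous and increasing, the next statement is immediate.

\begin{corollary}[The Thresholds on Z-Channels]\label{cor:z}
For every sequence of binary linear codes and every choice of cosets,
\[
\varphi(p^*_{coset})\le p^*_A\le\sqrt{p^*_{coset}} .
\]
In particular, these bounds hold for $p^*_{linear}$.
\end{corollary}

\begin{theorem}\label{thm:examples}
Let $0<p<1$ and $\psi(p)\le p'<\sqrt p$. There is a sequence of binary linear
codes, with rates bounded away from zero, for which $p^*_{coset}=p$ and
$p^*_{linear}=p'$.
\end{theorem}

Theorem~\ref{thm:examples} is proved in Appendix~\ref{app:examples}. It shows
that the upper boundary of the possible pairs is exactly $\sqrt p$, and that the
lower boundary lies between $\varphi$ and $\psi$. As $p\to0$, the ratio
$\psi(p)/\varphi(p)$ tends to $2$. Near $p=1$ we have
$g(1-\delta)=1-\delta/2-\delta^2/(8\ln2)+O(\delta^3)$, so both
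$\varphi(1-\delta)$ and $\psi(1-\delta)$ equal
\[
1-\delta-\frac14\left(\frac1{\ln2}-1\right)\delta^2+O(\delta^3).
\]
Table~\ref{tab:range} lists some values.

\begin{table}[ht]
\centering
\caption{The range of $p^*_{linear}$ over all linear codes with
$p^*_{coset}=p$.}\label{tab:range}
\medskip
\begin{tabular}{l|ccccc}
\hline\hline
$p$ & 0.01 & 0.1 & 0.3 & 0.5 & 0.8\\
\hline
Lower bound $\varphi(p)$ & 0.0025 & 0.0584 & 0.2566 & 0.4743 & 0.7956\\
Attained value $\psi(p)$ & 0.0054 & 0.0702 & 0.2620 & 0.4756 & 0.7956\\
Supremum $\sqrt p$       & 0.1000 & 0.3162 & 0.5477 & 0.7071 & 0.8944\\
\hline\hline
\end{tabular}
\end{table}

The proof of Theorem~\ref{thm:main} uses a deformation of the channel. Call an
output $y$ of $W$ \emph{soft} if $W(y|0)W(y|1)>0$. Every other output that can
occur reveals the input. A soft output is described by its mass and its
log-likelihood ratio (LLR),
\[
b_y:=\sqrt{W(y|0)W(y|1)},\qquad \ell_y:=\ln\frac{W(y|0)}{W(y|1)} .
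\]
For $\gamma\in[0,1]$, the \emph{contraction} $W^{(\gamma)}$ has the same soft
outputs, with
\[
W^{(\gamma)}(y|x):=b_y\exp\left((-1)^x\gamma\ell_y/2\right).
\]
With the remaining probability $r_x(\gamma)$, it reveals $x$. The function $r_x$
is concave and is nonnegative at $\gamma=0$ and $\gamma=1$, so $W^{(\gamma)}$ is
a channel. Contraction keeps each mass and multiplies each LLR by $\gamma$. Up
to equivalent outputs, $W^{(1)}=W$ and $W^{(0)}=\BEC_{B(W)}$.

\begin{theorem}\label{thm:contract}
For every channel $W$, symmetric or not, and every coset $A$ of a binary linear
code $C$, the function $\gamma\mapsto\Eq_A(W^{(\gamma)})$ is nonincreasing on
$[0,1]$. In particular,
\begin{equation}\label{eq:bhat}
\Eq_A(W)\le\Eq_C(\BEC_{B(W)}).
\end{equation}
\end{theorem}

The algebraic input is that a coset is closed under sums of an odd number of its
words. The following lemma exploits this by combining independent samples and
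comparing entropies, in the spirit of Gilmer's argument for union-closed
families \cite{Gil22}. Other inequalities for product measures conditioned on a
coset are given by Wu \cite{Wu26}.

\begin{lemma}\label{lem:odd}
Let $A\subseteq\GF(2)^n$ be a coset and let
$\lambda_1,\dots,\lambda_n\in\mathbb R$. Let $\mu$ be the distribution on $A$
proportional to $\exp\bigl(\frac12\sum_i\lambda_i(-1)^{x_i}\bigr)$, and put
$m_i=\EE_\mu(-1)^{X_i}$. Then $\sum_i\lambda_i\zeta(m_i)\ge0$, where
\[
\zeta(m):=\frac{1+m}2\ln\frac{1+m}2-\frac{1-m}2\ln\frac{1-m}2 .
\]
\end{lemma}

\begin{proof}
Let $k$ be odd, and let $\mu_k$ be the law of the sum of $k$ independent samples
from $\mu$. It is supported on $A$ and satisfies
$\EE_{\mu_k}(-1)^{X_i}=m_i^k$. Adding an independent vector cannot reduce
entropy, so $H(\mu_k)\ge H(\mu)$. On $A$, the function $\ln\mu$ is affine in the
signs $(-1)^{x_i}$. Therefore
\[
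0\le D(\mu_k\|\mu)=H(\mu)-H(\mu_k)+\frac12\sum_i\lambda_i(m_i-m_i^k),
\]
and hence
\begin{equation}\label{eq:odd}
\sum_i\lambda_i(m_i-m_i^k)\ge0\qquad\text{for every odd }k.
\end{equation}
On $[-1,1]$ we have $(1+m)\ln(1+m)=m+\sum_{k\ge2}(-m)^k/(k(k-1))$. Also
$\sum_{k=3,5,\dots}1/(k(k-1))=1-\ln2$. Together these give the absolutely
convergent expansion
\[
\zeta(m)=\sum_{k=3,5,\dots}\frac{m-m^k}{k(k-1)} .
\]
Its coefficients are positive, so the lemma follows from (\ref{eq:odd}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
Give coordinate $i$ its own parameter $\gamma_i$. By concavity, each $r_x$ is
either positive on $(0,1)$ or identically zero. Thus $H(\bX|\bY)$ is smooth on
$(0,1)^n$ and continuous on $[0,1]^n$.

Only soft outputs contribute to the double sum in (\ref{eq:local}). Consider one
term $\eta(a_0,a_1)$, where $a_x=\alpha_xb_y\exp((-1)^x\gamma_i\ell_y/2)$. If
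$a_0a_1>0$, then
\[
\frac{\partial}{\partial\gamma_i}\eta(a_0,a_1)
=\frac{\ell_y}2\left(a_0\ln\frac{a_0+a_1}{a_0}-a_1\ln\frac{a_0+a_1}{a_1}\right)
=-\frac{\ell_y}2\,(a_0+a_1)\,\zeta\!\left(\frac{a_0-a_1}{a_0+a_1}\right).
\]
If $a_0a_1=0$, the term is identically zero, in agreement with
$\zeta(\pm1)=0$. Here $a_0+a_1$ is the probability of the whole output $\by$,
and the argument of $\zeta$ is $m_i(\by):=\EE[(-1)^{X_i}|\bY=\by]$. Set
$\ell_y=0$ for the revealing outputs, and sum over $i$ at
$\gamma_1=\dots=\gamma_n=\gamma$. We obtain
\begin{equation}\label{eq:deriv}
\frac{d}{d\gamma}\Eq_A(W^{(\gamma)})
=-\frac12\,\EE\sum_i\ell_{Y_i}\,\zeta(m_i(\bY)).
\end{equation}

Now fix an output $\by$ of positive probability. The words of $A$ that agree
with the revealed bits form a coset of a subcode. The posterior law of $\bX$ on
that coset has the form in Lemma~\ref{lem:odd}, with
$\lambda_i=\gamma\ell_{y_i}$. Since $\gamma>0$, the sum in (\ref{eq:deriv}) is
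nonnegative for every such $\by$. The derivative is therefore nonpositive on
$(0,1)$, and continuity covers the endpoints.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing erasures by zeros degrades $\BEC_\epsilon$ to $\ZC_\epsilon$. So
(\ref{eq:bhat}), applied to $\langle\ZC_p\rangle$, gives the right inequality:
\[
\Eq_{coset}(\ZC_p)\le\Eq_A(\BEC_{\sqrt p})\le\Eq_A(\ZC_{\sqrt p}).
\]
Applying (\ref{eq:bhat}) to the non-symmetric channel $\ZC_{g(p)^2}$, and then
using (\ref{eq:becbest}), gives
\[
\Eq_A(\ZC_{g(p)^2})\le\Eq_C(\BEC_{g(p)})\le\Eq_{coset}(\ZC_p).
\]

It remains to treat $\ZC_{p/4}$. This channel has one soft output, of mass
$\sqrt p/2$ and LLR $\ln(4/p)$. Let $U$ be its contraction with
$\gamma=\ln(1/p)/\ln(4/p)$. The soft output of $U$ has probability $1/2$ under
input $0$ and probability $p/2$ under input $1$.

The channel $\langle\ZC_p\rangle$ has two soft outputs. They occur when $\ZC_p$
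outputs $0$, and they are labeled by the added bit $D$. Their probabilities
under the inputs $(0,1)$ are
\begin{equation}\label{eq:symz}
(1/2,\;p/2)\ \text{ for }D=0,\qquad (p/2,\;1/2)\ \text{ for }D=1.
\end{equation}
If a genie discloses the input whenever $D=1$, the resulting channel is
equivalent to $U$. By Theorem~\ref{thm:contract}, and because side information
cannot increase equivocation,
\[
\Eq_A(\ZC_{p/4})\le\Eq_A(U)\le\Eq_A(\langle\ZC_p\rangle)=\Eq_{coset}(\ZC_p).
\qedhere
\]
\end{proof}

A contraction also leads from the BSC to the symmetrized z-channel. This gives
the next corollary, which is proved in Appendix~\ref{app:basc}.

\begin{corollary}[Binary-Output Channels]\label{cor:basc}
Let $A$ be any coset of a binary linear code $C$.
\begin{enumerate}
\item[(a)] For $0<q<1/2$, we have
$\Eq_C(\BSC_q)\le\Eq_{coset}(\ZC_{4q(1-q)})$. For every sequence of linear
codes,
\[
q^*\le p^*_{coset}\le4q^*(1-q^*).
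\]
The upper bound cannot be lowered at any $q^*\in(0,1/2)$.
\item[(b)] If $\epsilon_0+\epsilon_1<1$, then
\[
\Eq_A\bigl(\BASC(\epsilon_0/4,\epsilon_1/4)\bigr)\le
\Eq_{coset}\bigl(\BASC(\epsilon_0,\epsilon_1)\bigr).
\]
\end{enumerate}
\end{corollary}

Varshamov showed that a linear code correcting $t$ asymmetric errors also
corrects $t$ symmetric errors (see \cite{Klo81}). Part (a) is an analogue for
random errors, up to a constant factor, and it needs the random coset. For the
linear code itself, Theorem~\ref{thm:examples} and part (a) show that
$p^*_{linear}/q^*$ is unbounded.

\medskip
{\it Remark 1:} The bound $p/4$ cannot be obtained by comparing both channels
with one BEC. If $\Eq_C(\BEC_\epsilon)\le\Eq_{coset}(\ZC_p)$ for all codes, then
$C=\GF(2)$ forces $\epsilon\le g(p)$. If
$\Eq_A(\ZC_{p'})\le\Eq_A(\BEC_\epsilon)$ for all cosets, then $A=\{01,10\}$
forces $p'\le\epsilon^2$. That route therefore stops at
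$g(p)^2=\Theta(p^2\ln^2(1/p))$ as $p\to0$.

\medskip
{\it Remark 2:} Theorem~\ref{thm:contract} is not an instance of the degraded or
the more capable ordering, since those hold for all input laws. For a single
Bernoulli$(\pi)$ bit with $\pi\to0$, the equivocation on a fixed noisy BSC is
asymptotic to $\pi\ln(1/\pi)$. On $\BEC_B$ with $B<1$, it is asymptotic to the
smaller quantity $B\pi\ln(1/\pi)$.

\medskip
{\it Remark 3:} The syndrome may be chosen after $\mathbf H$ is known. For
example, the regular $(3,6)$ LDPC ensemble has optimal decoding threshold about
$0.488$ on the BEC \cite{RU08}. By (\ref{eq:bhat}), the expectation of
$\max_A\Eq_A(\ZC_p)$ is $o(n)$ for $p\le0.238$. Concentration over a random
syndrome, as in \cite{KMM03}, does not control this maximum.

\section{From Codeword Averages to Every Codeword}

The equivocation is an average over the codebook, and on a non-symmetric channel
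some words are protected less well than others. The square-root law nevertheless
holds word by word. Write $|\bc|$ for the Hamming weight and $\bc\vee\bc'$ for
the coordinatewise OR.

\begin{theorem}\label{thm:weight}
For every coset $A$ of a binary linear code $C$ and every $p\in(0,1)$,
\[
\Eq_A(\ZC_p)\;\ge\;\frac12\ln\sum_{\bc,\bc'\in C}p^{|\bc\vee\bc'|}
\;\ge\;\ln\sum_{\bc\in C}p^{|\bc|}.
\]
\end{theorem}

\begin{corollary}[The Worst Word of the Worst Coset]\label{cor:word}
Let $A$, $C$, and $p$ be as above, and let $B(W)<p$. Send any word
$\bx\in\GF(2)^n$ through $W$ and decode it by maximum likelihood within
$C+\bx$. For every $\delta>0$, the probability of at least $\delta n$ bit errors
is at most
\[
\exp\bigl(\Eq_A(\ZC_p)\bigr)\left(B(W)/p\right)^{\delta n}.
\]
In particular, on $\ZC_{p'}$ with $p'<(p^*_A)^2$, this probability is
exponentially small in $n$, uniformly in $\bx$.
\end{corollary}

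The inequality of \cite{HSS21} reads
$\ln\sum_{\bc\in C}(2^p-1)^{|\bc|}\le\Eq_C(\BEC_p)$. By degradation it gives the
outer inequality of Theorem~\ref{thm:weight} with $2^p-1$ in place of $p$ in the
sum. The argument $p$ is the best possible, since a repetition code of length
$k$ has $\Eq_C(\ZC_p)=O(kp^k)$. Like the proofs in \cite{Sam20,HSS21}, ours
rests on a one-coordinate inequality.

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
Let coordinate $i$ use $\ZC_{t_i}$, and put
$F(t_1,\dots,t_n)=\exp(2H(\bX|\bY))$ on $[0,1]^n$. We claim that $F$ is concave
in each variable separately.

If $X_i$ is constant on $A$, then $F$ does not depend on $t_i$. Otherwise $X_i$
is uniform. Put $G(z)=\eta(1,z)$. By (\ref{eq:local}), $F$ is a positive
multiple of $\exp\Gamma(t_i)$, where
\[
\Gamma(t)=\sum_{\by_{\sim i}:\,\alpha_0\alpha_1>0}2\alpha_0\,G(t\rho),
\qquad \rho:=\alpha_1/\alpha_0 .
\]
The weights $2\alpha_0$ sum to at most $2\PP(X_i=0)=1$. The logarithmic mean of
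$z$ and $1+z$ is at least their geometric mean, so
\[
G'(z)^2=\ln^2\frac{1+z}z\le\frac1{z(1+z)}=-G''(z).
\]
By the Cauchy--Schwarz inequality, for $t>0$,
\[
\Gamma'(t)^2\le\sum2\alpha_0\,\rho^2G'(t\rho)^2\le-\Gamma''(t).
\]
Thus $\exp\Gamma$ is concave, which proves the claim.

Let $T_1,\dots,T_n$ be independent Bernoulli$(p)$ variables. Jensen's inequality
in each coordinate gives $F(p,\dots,p)\ge\EE F(T_1,\dots,T_n)$. The channel
$\ZC_0$ is noiseless and $\ZC_1$ has constant output. Hence
$F(T_1,\dots,T_n)=M^2$, where $M$ counts the words of $C$ supported in
$\{i:T_i=1\}$. Finally,
\[
\EE M^2=\sum_{\bc,\bc'\in C}p^{|\bc\vee\bc'|}
\qquad\text{and}\qquad
\EE M^2\ge(\EE M)^2=\Bigl(\sum_{\bc\in C}p^{|\bc|}\Bigr)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:word}]
For any $\bx$, the Bhattacharyya bound shows that $\bx+\bc$ is at least as
likely as $\bx$ with probability at most $B(W)^{|\bc|}$. For
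$|\bc|\ge\delta n$, this is at most $(B(W)/p)^{\delta n}p^{|\bc|}$. Sum over
these $\bc$ and apply Theorem~\ref{thm:weight}. For the last assertion, choose
$\sqrt{p'}<p<p^*_A$.
\end{proof}

\section{Conclusions}

Without assumptions on the code, typicality holds in one direction only. Under
optimal decoding on the z-channel, the threshold of a linear code can approach
the square root of the threshold of its random coset, and it can go no higher.
It cannot fall below a quarter of that threshold. More generally, a
codeword-averaged equivocation bound proved for a random coset on a binary
asymmetric channel holds for every fixed coset once the crossover probabilities
are divided by four.

We have not determined the exact lower boundary, which lies between $\varphi$
and $\psi$. We expect it to be $\psi$, so that the coset $\{01,10\}$ would be
extremal and the best constant in (\ref{eq:intro}) would be $1/2$. Our
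inequalities concern the entropy of the whole word, and we make no corresponding
claim about belief propagation thresholds.

\appendix

\section{Proof of Theorem~\ref{thm:examples}}\label{app:examples}

{\it Outer codes.} We use the coding theorem for linear codes under average
error \cite{AG71}, \cite[Sec.~6.2]{Gal68}. It states that, if $e(W)<r<1$, a
uniformly random generator matrix of length $N$ and rate tending to $1-r$ has
vanishing expected error probability on $W$. No random shift is needed, because
the words of distinct nonzero messages are uniform and pairwise independent. The
matrix has full rank with probability tending to one.

By Fano's inequality and a diagonal choice, one sequence of linear codes has
equivocation $o(N)$ on all members with $e(W)<r$ of any given countable family
of channels. We include in this family all the channels below, at rational noise
parameters. Conversely, each coordinate of a linear code is uniform or constant,
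so the mutual information is at most $N(1-e(W))$ bits. The equivocation is
therefore $\Omega(N)$ when $e(W)>r$.

\medskip
{\it Repetition.} Let $C_{k,r}$ be the sequence obtained by repeating each outer
bit $k$ times. When this linear code is sent over $\ZC_t$, each outer bit sees
$\ZC_{t^k}$. For the random coset, each outer bit sees $k$ independent uses of
$\langle\ZC_t\rangle$. Conditioning on the number $j$ of added bits equal to
one, the equivocation of this channel in bits is
\[
g_k(t)=2^{-k}\sum_{j=0}^k\binom kj\frac{\eta(t^j,t^{k-j})}{2\ln2}.
\]
This function is continuous and strictly increasing from $0$ to $1$. Moreover
$g_1=g$ and $g_2=\psi$. The thresholds of $C_{k,r}$ are thus determined by
\begin{equation}\label{eq:rep}
g_k(p^*_{coset})=r,\qquad g\bigl((p^*_{linear})^k\bigr)=r.
\end{equation}
In particular, both thresholds of $C_{1,g(t)}$ equal $t$. Equivocations add
under direct sums. So each threshold of a direct sum of two sequences with
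proportional lengths is the smaller of their two thresholds.

\medskip
{\it The case $p<p'<\sqrt p$.} For even $k$, the term $j=k/2$ gives
$g_k(p)\ge p^{k/2}/(k+1)$. On the other hand, $g((p')^k)=O(k(p')^k)$. Fix an
even $k$ so large that $g((p')^k)<g_k(p)$. By (\ref{eq:rep}), the sequence
$C_{k,g_k(p)}$ has $p^*_{coset}=p$ and $p^*_{linear}>p'$. Its direct sum with
$C_{1,g(p')}$ has the required thresholds.

\medskip
{\it The case $\psi(p)\le p'\le p$.} Let $C=C_{2,p'}$, and let $\bv$ equal
$(0,1)$ on every repeated pair. In the coset $C+\bv$, each outer bit is sent as
$01$ or $10$, so $\ZC_t$ acts on it as $\BEC_t$. The threshold of this coset is
$p'$. The threshold of $C$ is at least $p'$, by (\ref{eq:rep}) and the bound
$g(t^2)\le t$, which is (\ref{eq:bhat}) at length one.

Now $C':=C\cup(C+\bv)$ is a linear code. Each of its cosets is a union
$A_0\cup A_1$ of two cosets of $C$. Disclosing which of the two contains $\bX$
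shows that
\[
0\le\Eq_{A_0\cup A_1}(W)-\tfrac12\bigl(\Eq_{A_0}(W)+\Eq_{A_1}(W)\bigr)\le\ln2 .
\]
Hence $C'$ has $p^*_{linear}=p'$. Its coset threshold is that of $C$, namely
$\psi^{-1}(p')\ge p$. The direct sum of $C'$ and $C_{1,g(p)}$ has the required
thresholds.

In both cases $k$ and the outer rates are fixed, so the rates are bounded away
from zero. \qed

\section{Proof of Corollary~\ref{cor:basc}}\label{app:basc}

We first note that $\BSC_q$ is a degraded version of $\BASC(a,b)$ whenever
$a,b\le q\le1/2$. Indeed, the pairs $(\PP(1|0),\PP(1|1))$ obtainable by
processing the output of $\BASC(a,b)$ form the convex hull of $(0,0)$,
$(a,1-b)$, $(1,1)$, and $(1-a,b)$. This set contains $(q,1-q)$.

\medskip
(a) Put $p=4q(1-q)$. The two outputs of $\BSC_q$ have mass $\sqrt p/2$ and LLRs
$\pm\ln\frac{1-q}q$. By (\ref{eq:symz}), the two soft outputs of
$\langle\ZC_p\rangle$ have the same mass and LLRs $\pm\ln(1/p)$. Since
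\[
\frac{1-q}q=\frac{4(1-q)^2}p>\frac1p,
\]
the channel $\langle\ZC_p\rangle$ is a contraction of $\BSC_q$.
Theorem~\ref{thm:contract} gives the entropy inequality, and with it
$p^*_{coset}\le4q^*(1-q^*)$. The bound $q^*\le p^*_{coset}$ holds because
$\BSC_q$ is a degraded version of $\ZC_q$.

For sharpness, fix $q\in(0,1/2)$ and $t<4q(1-q)$. For even $k$, let $r$ be the
equivocation in bits of one uniform bit sent $k$ times over $\BSC_q$. As a
function of $q\in(0,1/2)$, this quantity is analytic, nondecreasing, and
nonconstant, hence strictly increasing. Choose the outer codes of
Appendix~\ref{app:examples} to be good for these channels also. Then $C_{k,r}$
has $q^*=q$. Counting only the tied outputs gives
$r\ge(4q(1-q))^{k/2}/(k+1)$. By (\ref{eq:bhat}) for the repetition code,
$g_k(t)\le t^{k/2}$. So $g_k(t)<r$ for large $k$, and (\ref{eq:rep}) gives
$p^*_{coset}>t$.

\medskip
(b) Let $\epsilon=\max(\epsilon_0,\epsilon_1)$. The case $\epsilon=0$ is
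trivial. The channel $\BASC(\epsilon_0,\epsilon_1)$ is
$\ZC_{\epsilon_1/(1-\epsilon_0)}$ followed by a flip of each output $0$ with
probability $\epsilon_0$. It is thus a degraded version of $\ZC_{\epsilon_1}$.
Since $\Eq_{coset}$ is unchanged when $\epsilon_0$ and $\epsilon_1$ are
exchanged, it follows that
$\Eq_{coset}(\ZC_\epsilon)\le\Eq_{coset}(\BASC(\epsilon_0,\epsilon_1))$. Take
$q=\epsilon/4$, so that $4q(1-q)\le\epsilon$. By degradation and part (a),
\[
\Eq_A\bigl(\BASC(\epsilon_0/4,\epsilon_1/4)\bigr)\le\Eq_C(\BSC_q)
\le\Eq_{coset}(\ZC_\epsilon)
\le\Eq_{coset}\bigl(\BASC(\epsilon_0,\epsilon_1)\bigr).
\]
This completes the proof. \qed

\end{document}
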